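# Generative Adversarial Imitation Learning without Mixed Policies: Optimal Regularizer and Last-Iterate Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative adversarial imitation learning (GAIL) with natural policy gradient is known to converge at a $1/\sqrt T$ rate. That guarantee concerns a mixture of all $T$ iterates and carries a bias proportional to the reward regularization. We determine the best rate available when the algorithm returns only its last policy. With exact gradients and linearized rewards, this rate is $T^{-2/3}$ up to logarithmic factors. A cubic regularizer of constant strength attains it in every Markov decision process, without bias or concentrability assumptions. Conversely, no constant stepsizes and no radial convex regularizer with a stable gradient step do better, even when tuned to $T$. The lower bound rests on a resonance between two consecutive decision steps, which any substantially weaker regularizer fails to damp.

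## 1 Introduction

GAIL (Ho and Ermon, 2016) trains a policy against a reward function that tries to tell it apart from an expert. Zhang et al. (2020) analyze the version in which the policy takes one step of natural policy gradient (NPG) and the reward takes one step of projected gradient ascent. For two-layer neural networks, they bound the $\mathcal R$-distance to the expert by $O(T^{-1/2}+\lambda)$ plus estimation and linearization errors, where $\lambda$ weights a convex reward regularizer $\psi$. Their output is a mixed policy, which requires storing every iterate. It is natural to ask whether the mixture, the bias, and the exponent $1/2$ are necessary.

In this paper, we study these questions with the estimation and linearization errors set to zero. We first show that all three can be removed together. It suffices to take $\psi(\beta)=\|\beta\|^3/3$, keep $\lambda$ and the stepsize constant, and let the policy respond to the reward that has just been updated. The last iterate then converges at the rate $\widetilde O(T^{-2/3})$, independently of the number of states and the feature dimension.

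Our main result is that the exponent $2/3$ is optimal over all admissible stepsizes and regularizers. The reward acts as the velocity of the policy, and the regularizer acts as drag. Strong drag prevents the policy from learning a weak feature in time. For weak drag, we construct a two-step Markov decision process (MDP) in which the policy at the first step oscillates twice as fast as the policy at the second. NPG feeds energy into this oscillation, and the expert can be chosen so that the error is of order at least $T^{-1/3}$ exactly at iteration $T$. The cubic regularizer lies at the boundary between the two failures. We also show that the original order of updates limits the last iterate to the exponent $1/2$.

**Related works.** Guan et al. (2021) prove global convergence of GAIL for strongly concave reward objectives, and Shani et al. (2022) obtain square-root regret with exploration. Zhou et al. (2026) obtain a fast rate for a mixed policy, measured by a regularized gap. In contrast, we bound the unregularized distance of a single policy. For constrained MDPs, Liu et al. (2021) reach $O(\log T/T)$ on average using an inner loop of regularized NPG. Ding et al. (2023) and Lu et al. (2026) study last iterates, the latter with complexity $\widetilde O(\varepsilon^{-5})$ without coverage assumptions. None of these works identifies the best regularizer or gives a matching lower bound on the rate.

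Our potential function is in the spirit of the modified energies used for alternating mirror descent in bilinear games (Wibisono et al., 2022; Nan and Kroer, 2026). Those results concern averaged strategies and use a near conservation of energy, which fails in our two-step MDP. The reading of game dynamics as momentum methods appears in Wang and Abernethy (2018). Explosive growth of resonant waves with complex coupling coefficients is classical in plasma physics (Weiland and Wilhelmsson, 1977). We show that NPG produces such a coupling and that the growth survives an arbitrary weak monotone drag.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{Proj}_B$ for the projection onto the centered ball of radius $B$. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if also $y\lesssim x$.

## 2 Background

In this section, we introduce the model and the measure of performance.

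### 2.1 Reinforcement Learning

We consider an MDP with state space $\mathcal S$, finite action space $\mathcal A$, a fixed initial distribution, and discount factor $\gamma\in(0,1)$. Let $H=(1-\gamma)^{-1}$. A policy $\pi$ has normalized state and state-action visitation measures $d_\pi$ and $\nu_\pi$. Given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$, we define
$$\mu(\pi)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\Big],\qquad Q^\pi_\beta(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\langle\beta,\phi(s_t,a_t)\rangle\,\Big|\,s_0=s,a_0=a\Big].$$
The corresponding value and advantage functions are $V^\pi_\beta$ and $A^\pi_\beta$. The cost difference lemma (Kakade and Langford, 2002), valid for any initial distribution, states that
$$\langle\beta,\mu(\pi')-\mu(\pi)\rangle=H\,\mathbb E_{\nu_{\pi'}}[A^\pi_\beta]=H\,\mathbb E_{s\sim d_\pi}\big\langle Q^{\pi'}_\beta(s,\cdot),\pi'(\cdot|s)-\pi(\cdot|s)\big\rangle.\tag{2.1}$$

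### 2.2 Generative Adversarial Imitation Learning

The reward class is $\mathcal R=\{H\langle\beta,\phi\rangle:\|\beta\|\le B\}$. Given an expert policy $\pi_{\mathrm E}$, GAIL solves
$$\min_\pi\max_{\|\beta\|\le B}\ \langle\beta,\mu(\pi_{\mathrm E})-\mu(\pi)\rangle-\lambda\psi(\beta).$$
Performance is measured by the $\mathcal R$-distance (Chen et al., 2020), which here equals
$$\mathbb D(\pi)=B\,\|\mu(\pi_{\mathrm E})-\mu(\pi)\|.$$
This model contains the linearization of the neural reward class of Zhang et al. (2020) under their symmetric initialization. There $\phi$ is the network gradient at initialization and $\beta$ is the displacement of the weights.

## 3 Algorithm

Let $\pi_0$ be uniform, $\beta_{-1}=0$, and $g_k=\mu(\pi_{\mathrm E})-\mu(\pi_k)$. For $k\ge0$, GAIL with alternating updates sets
$$\beta_k=\mathrm{Proj}_B\big\{\beta_{k-1}+\alpha\big(g_k-\lambda\nabla\psi(\beta_{k-1})\big)\big\},\tag{3.1}$$
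$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\eta\,Q^{\pi_k}_{\beta_k}(s,a)\big).\tag{3.2}$$
Update (3.2) is the exact NPG step, which a neural actor and critic approximate. Zhang et al. (2020) take $\alpha=\eta=T^{-1/2}$ and use $\beta_{k-1}$ in (3.2). We call that variant the *simultaneous order*.

## 4 Main Results

In this section, we specify the tunings under consideration and state the upper and lower bounds.

### 4.1 Assumptions

**Assumption 4.1 (Admissible Tuning).** The parameters $\alpha,\eta>0$ and $\lambda\ge0$ are constant during the run. The regularizer $\psi(\beta)=\Psi(\|\beta\|)$ is convex and differentiable, and $\alpha\lambda\Psi'(t)\le t$ for $t\in[0,B]$.

The last condition says that the regularization step alone does not reverse $\beta$. It follows from the usual requirement that $1/\alpha$ be at least the smoothness constant of $\lambda\psi$. The whole tuning, including $\Psi$, may depend on $T$, $\gamma$, and $B$.

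### 4.2 Optimal Last-Iterate Convergence

**Theorem 4.2 (Cubic Regularization).** Let $\psi(\beta)=\|\beta\|^3/3$. There are $\lambda_0(\gamma,B)$ and $\eta_0(\gamma,B,\lambda)>0$ such that every tuning with $\lambda\ge\lambda_0$ and $\alpha=\eta\le\eta_0$ is admissible and satisfies
$$\mathbb D(\pi_T)\le C\Big(\frac{\log(|\mathcal A|T)}{T}\Big)^{2/3}$$
for every MDP, feature map, expert policy, and $T\ge2$. Here $C$ depends only on $\gamma,B,\lambda,\eta$.

*Proof.* See §5.1. ∎

By convexity, the uniform mixed policy has the same rate. The next theorem shows that the last iterate cannot do better.

**Theorem 4.3 (Lower Bound).** For every $\gamma\in(0,1)$ there are $c>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every admissible tuning, there is an instance with at most three states, at most $T^{12}$ actions, and $d\le2$ on which one of the following holds.

(a) Each of $\pi_0,\dots,\pi_T$, and each mixture of them, has distance at least $cB\,T^{-2/3}/\log T$.

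(b) The last iterate satisfies $\mathbb D(\pi_T)\ge cB\,T^{-1/3}$.

*Proof.* See §5.2. ∎

On instances with at most $T^{12}$ actions, the two theorems match up to a factor $O(\log^{5/3}T)$. The proof also singles out the cubic among fixed admissible tunings with $\psi=\|\beta\|^p$. For $\lambda>0$ and $2\le p<3$, Lemma 5.3 gives worst-case error $\Omega(T^{-(p-1)/p})$. For $p>3$ or $\lambda=0$, case (b) applies for all large $T$.

**Proposition 4.4 (Simultaneous Order).** There is an absolute constant $c>0$ such that, for all large $T$ and every admissible tuning, the simultaneous order satisfies $\max\{\mathbb D(\pi_T),\mathbb D(\pi_{T+1})\}\ge cB/\sqrt T$ on some instance with two actions.

*Proof.* See §C. ∎

The lower bounds are worst cases over bounded feature maps, and we do not claim them for ReLU features specifically. They do not cover schedules that vary with $k$. Since case (b) concerns only $\pi_T$, they also leave open the best rate of the mixed policy.

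## 5 Proof of Main Results

In this section, we prove the two theorems and defer the longer calculations to the appendix. We set
$$b_k=\eta\beta_k,\qquad h=\sqrt{\alpha\eta},\qquad f(t)=h^2\lambda\Psi'(t/\eta),\qquad F(b)=f(\|b\|)\,b/\|b\|,$$
with $F(0)=0$. The algorithm becomes
$$b_k=\mathrm{Proj}_{\eta B}\{b_{k-1}-F(b_{k-1})+h^2g_k\},\qquad \pi_{k+1}\propto\pi_k\exp(Q^{\pi_k}_{b_k}).\tag{5.1}$$
Under Assumption 4.1, the drag $f$ is continuous and nondecreasing, and $0\le f(t)\le t$ on $[0,\eta B]$.

### 5.1 Proof of Theorem 4.2

Here $h=\eta$ and $F(b)=\lambda\|b\|b$. With $\pi_{-1}=\pi_0$, we write
$$v_k=b_k-b_{k-1},\quad m_k=\|b_k\|+\|b_{k-1}\|,\quad D_k=\mu(\pi_{k+1})-\mu(\pi_k),\quad I_k=\langle b_k,D_k\rangle.$$
The first lemma contains all that we need from the MDP.

**Lemma 5.1 (Response of NPG).** There are $L\ge1$ and $r_0>0$, depending only on $\gamma$, such that any reward sequence with $b_{-1}=0$ and $\|b_k\|\le r_0$ satisfies the following.

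(a) $\|D_k\|^2\le LI_k$.

(b) The asymmetry $\Omega_k=\langle b_{k-1},D_k\rangle-\langle b_k,D_{k-1}\rangle$ obeys $|\Omega_k|\le Lm_k(I_k+I_{k-1})$.

(c) $\sum_{k<T}\langle b_k,g_k\rangle\le H\log|\mathcal A|+L\sum_{k<T}\|v_k\|$.

*Proof.* See §A.1. ∎

We define the potential function and the residual as
$$G_k=\|v_k\|^2+\eta^4\|g_k\|^2+2\eta^2\langle b_k,D_{k-1}\rangle,\qquad R_k=\|v_k\|^2+\eta^2I_{k-1}.$$
In the rest of §5.1, hidden constants depend on $\gamma,B,\lambda,\eta$.

**Lemma 5.2 (Monotone Potential).** For suitable $\lambda_0$ and $\eta_0$, the tuning is admissible, the projection is inactive, and $\|b_k\|\le r_0$. Moreover,
$$R_k+\|g_k\|^2\lesssim G_k\lesssim R_k+m_k^4,\qquad R_k\lesssim m_k^2,\qquad G_k-G_{k+1}\gtrsim m_kR_k.$$

*Proof.* See §A.2. ∎

We may assume that $G_T\ge T^{-2}$, since otherwise $\|g_T\|\lesssim1/T$. Let $\Delta_k=G_k-G_{k+1}\ge0$ and $S=\sum_{k<T}G_k^{3/4}$. We distinguish two kinds of iterations, using the concavity of $x^{3/4}$, $x^{1/4}$, and $\log x$.

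If $m_k^4\ge R_k$, then $m_k\gtrsim G_k^{1/4}$. Hence
$$G_k^{3/4}\lesssim m_k^3,\qquad \|v_k\|^2\lesssim\Delta_kG_k^{-1/4}\lesssim G_k^{3/4}-G_{k+1}^{3/4}.$$
Otherwise $G_k\lesssim R_k$, so $\Delta_k\gtrsim R_k^{3/2}\gtrsim G_k^{3/2}$. Hence
$$G_k^{3/4}\lesssim G_k^{1/4}-G_{k+1}^{1/4},\qquad \|v_k\|\lesssim G_k^{1/2}\lesssim\log G_k-\log G_{k+1}.$$
We sum these bounds, using $G_0\lesssim1$ and $\sum_{k<T}(k+1)(G_k^{3/4}-G_{k+1}^{3/4})\le S$. The Cauchy–Schwarz inequality with weights $k+1$ gives
$$S\lesssim1+\sum_{k<T}\|b_k\|^3,\qquad \sum_{k<T}\|v_k\|\lesssim\log T+\sqrt{S\log T}.\tag{5.2}$$

Next, $\eta^2g_k=v_k+F(b_{k-1})$, so $\lambda\|b_k\|^3=\eta^2\langle b_k,g_k\rangle+O(\|v_k\|)$. Combining this with Lemma 5.1(c) and (5.2), we obtain
$$S\lesssim\log(|\mathcal A|T)+\sqrt{S\log T},$$
and thus $S\lesssim\log(|\mathcal A|T)$. Since $G_k$ is nonincreasing, $\|g_T\|\lesssim G_T^{1/2}\le(S/T)^{2/3}$. This proves Theorem 4.2. ∎

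### 5.2 Proof of Theorem 4.3

From now on, hidden constants depend only on $\gamma$, and $o(\cdot)$ is uniform over tunings and iterations as $T\to\infty$. Every instance has an absorbing state with zero features, which receives all transitions not otherwise specified.

**Lemma 5.3 (Weak Feature).** Let $\varepsilon\in(0,1]$ and $\varepsilon\sigma T=1$. Suppose that
$$\eta B\le\sigma,\quad\text{or}\quad h\le\sigma,\quad\text{or}\quad f(\sigma)\ge\varepsilon h^2.\tag{5.3}$$
Then, in either order of updates, there is an instance with $d=1$ and two actions on which $g_k\ge\varepsilon/9$ for all $k\le T$.

*Proof.* The initial state has two actions with features $0$ and $\varepsilon$, and the expert takes the second. Then $g_k=\varepsilon/(1+e^{\varepsilon\theta_k})$, where $\theta_k$ is the sum of the rewards $b_j$ used so far. Since $f(t)\le t$, all $b_k$ are nonnegative.

We claim that $b_k\le2\sigma$ for $k<T$. This is immediate if $\eta B\le\sigma$. If $h\le\sigma$, then $b_k\le T\varepsilon h^2\le\sigma$. Otherwise $\varepsilon h^2\le f(\sigma)\le\sigma$. In that case $b_k\le b_{k-1}$ when $b_{k-1}\ge\sigma$, and $b_k\le2\sigma$ when $b_{k-1}<\sigma$. Hence $\varepsilon\theta_k\le2$ for $k\le T$. ∎

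The next lemma places an instability at a prescribed iteration.

**Lemma 5.4 (Timing).** Let $N_0,\dots,N_T$ be continuous functions on $[0,t_1]$ with $N_k(0)=0$ for all $k$ and $N_0(t_1)\ge1$. Suppose that, for every $t$ and $k<T$,
$$\max_{j\le k}N_j(t)=N_k(t)=1\quad\Longrightarrow\quad N_{k+1}(t)>1.$$
Then $\max_{j\le T}N_j(t)=N_T(t)=1$ for some $t$.

*Proof.* By the intermediate value theorem, $\max_{j\le T}N_j(t)=1$ for some $t$. By hypothesis, this maximum is not attained before $T$. ∎

We now fix
$$\Lambda=7\sqrt{\log T},\qquad \sigma=\Lambda^2T^{-1/3},\qquad \varepsilon=\Lambda^{-2}T^{-2/3}=\sigma^2/\Lambda^6.$$
If (5.3) holds, Lemma 5.3 gives case (a). We therefore assume that
$$\eta B>\sigma,\qquad h>\sigma,\qquad f(\sigma)<\varepsilon h^2,\tag{5.4}$$
and prove case (b).

**Large stepsizes: $h\ge4$.** The initial state has two actions with features $\pm1$. The policy $\pi_k$ weights them by $e^{\pm\theta_k}$, and the expert weights them by $e^{\pm t}$. Let $x_k=\theta_k-t$. Then
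$$x_{k+1}=x_k+b_k,\qquad g_k=-\hat x_k,\qquad \hat x=\tanh(t+x)-\tanh t.\tag{5.5}$$
The derivative of $\tanh$ lies in $[3/4,1]$ on $[-1/2,1/2]$.

Take $\ell=\sigma/3$, $t\in[0,\ell]$, and $N_k=|x_k|/\ell$. Suppose that $\max_{j\le k}N_j=N_k=1$. Then $|b_{k-1}|\le2\ell$ and $h^2|\hat x_k|\ge12\ell$. By (5.1), $b_k$ has the sign opposite to $x_k$, and $|b_k|\ge\min\{10\ell,\eta B\}\ge3\ell$. Thus $N_{k+1}\ge2$. Lemma 5.4 gives an expert for which $|g_T|\ge\sigma/4$, as required.

**The resonant instance: $\sigma<h<4$.** Let $\mathcal A$ consist of the $n=T^{12}$ standard normal quantiles of levels $(i-1/2)/n$, clipped to $[-\Lambda,\Lambda]$ and counted with multiplicity. A distribution on $\mathcal A$ has *tilt* $x$ if it is proportional to $e^{xa}$. Let $M(x)$ be its mean, so that $M'(x)$ is its variance.

For $j\le2$ and $|x|\le1$, clipping changes the Gaussian mean of $a^je^{xa}$ by $O(e^{-\Lambda^2/4})$. Passing to quantiles changes it by $O(\Lambda^2e^\Lambda/n)$. Hence
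$$M'(x)=1+O(T^{-10})\qquad\text{for }|x|\le1.\tag{5.6}$$

We choose a frequency, an amplitude, and three scales,
$$\omega=\frac{\sqrt\gamma\,h}{4\Lambda},\quad \ell=\frac{\sigma}{\Lambda^2},\quad \kappa_0=\frac h{\Lambda^{3/2}},\quad \kappa_1=\sqrt{\frac2\gamma}\,\frac{2\sin(\omega/2)}h,\quad \kappa_2=\frac{2\sin\omega}h.$$
Then $\kappa_1\asymp\kappa_2\asymp1/\Lambda$, all $\kappa_i$ are at most $1/(2\Lambda)$ for large $T$, and
$$\omega=o(1),\qquad \ell=o(\omega),\qquad h\ell/\kappa_0=o(\sigma),\qquad \kappa_0\varepsilon h=o(\omega^2\ell^2).\tag{5.7}$$
Given $t\in[0,\ell]$, let $\bar a=a-M(-t/\kappa_0)$, so that $|\bar a|\le2\Lambda$. The instance is as follows.

- At the initial state $s_0$, action $a$ has feature $(0,\kappa_2\bar a)$ and leads to $s_1$ with probability $(1+\kappa_0\bar a)/2$.
- At $s_1$, action $a$ has feature $(\kappa_1\bar a,0)$.
- The expert has tilt $-t/\kappa_0$ at both states, so $\mu(\pi_{\mathrm E})=0$.

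All $Q$-functions are affine in $a$, so every iterate is a pair of tilts. We write them as $(z_k-t)/\kappa_0$ at $s_0$ and $(y_k-t)/\kappa_0$ at $s_1$. Thus $y_0=z_0=t$. We also define
$$\hat y=\kappa_0\big[M((y-t)/\kappa_0)-M(-t/\kappa_0)\big],\qquad (p_k,q_k)=\kappa_0(\kappa_1b_{k,1},\kappa_2b_{k,2}),$$
and define $\hat z$ in the same way. Direct substitution gives
$$g_k=-\kappa_0^{-1}\big(\gamma\kappa_1(1+\hat z_k)\hat y_k/2,\ \kappa_2\hat z_k\big).\tag{5.8}$$
Write $F(b_{k-1})=\vartheta_kb_{k-1}$ with $\vartheta_k\in[0,1]$. While the projection is inactive, (5.1) reads
$$\begin{aligned}p_k&=(1-\vartheta_k)p_{k-1}-4\sin^2(\omega/2)(1+\hat z_k)\hat y_k,&\quad y_{k+1}&=y_k+p_k,\\ q_k&=(1-\vartheta_k)q_{k-1}-4\sin^2(\omega)\,\hat z_k,&\quad z_{k+1}&=z_k+q_k+\tfrac\gamma2p_k\hat y_k.\end{aligned}\tag{5.9}$$

These are two coupled oscillators with frequencies $\omega$ and $2\omega$. The term $p_k\hat y_k$ is the value of $s_1$, evaluated before the policy at $s_1$ moves. This lag is the source of the instability. We introduce the complex amplitudes
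$$Y_k=y_k+i\Big(y_k\tan\frac\omega2-\frac{p_{k-1}}{\sin\omega}\Big),\qquad Z_k=z_k+i\Big(z_k\tan\omega-\frac{q_{k-1}}{\sin2\omega}\Big).$$
In the same units, the speed and the drag are
$$n_k=\kappa_0\|b_{k-1}\|/h\asymp(|p_{k-1}|+|q_{k-1}|)/\omega,\qquad \delta_k=\kappa_0f(\|b_{k-1}\|)/h=\vartheta_kn_k.$$
Note that $\delta_k$ is a nondecreasing function of $n_k$.

**Lemma 5.5 (Resonance).** There are $c_0\asymp1$, $\chi\asymp\omega^2$, and a quadratic change of variables
$$u=c_0Y+O(|Y||Z|),\qquad w=Z+O(|Y|^2),$$
with the following property. Let
$$E=|u|^2+|w|^2,\qquad W=\mathrm{Re}\big(e^{i\omega/4}\bar u^2w\big).$$
Whenever $|Y_k|+|Z_k|=O(\ell)$, the projection at step $k$ is inactive, $\delta_k=o(\chi\ell^2)$, and
$$|Y_{k+1}-e^{i\omega}Y_k|+|Z_{k+1}-e^{2i\omega}Z_k|=O(\omega\ell^2),\tag{5.10}$$
$$E_{k+1}-E_k=4\chi W_k-\Gamma_k+o(\chi\ell|u_k|^2)+o(\ell\delta_k)+O(T^{-10}),\tag{5.11}$$
$$W_{k+1}-W_k\ge\chi|u_k|^2E_k-o(\chi\ell^2|u_k|^2)-o(\ell^2\delta_k),\tag{5.12}$$
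where $\Gamma_k\asymp\delta_kn_k$.

*Proof.* See §B.1. ∎

Up to the drag, the energy $E$ is therefore convex in time. The next lemma turns this into a statement that holds however long the preceding trajectory is.

**Lemma 5.6 (No Turning Back).** If $k\le T$ and $\max_{j\le k}E_j=E_k=\ell^2$, then $|Y_k|+|Z_k|=O(\ell)$, $W_k\gtrsim\ell^3$, and $E_{k+1}>\ell^2$.

*Proof.* See §B.2. ∎

We apply Lemma 5.4 to $N_k=E_k/\ell^2$. These functions are continuous in $t$ and vanish at $t=0$. Moreover, $E_0=(1+c_0^2+o(1))t^2$ exceeds $\ell^2$ at $t=\ell$. Together with Lemma 5.6, this yields a value of $t$ with $E_T=\ell^2$ and $W_T\gtrsim\ell^3$.

The cubic form $\mathrm{Re}(\bar u^2w)$ vanishes when $u$ and $w$ are both imaginary. Since $\mathrm{Re}\,Y=y$ and $\mathrm{Re}\,Z=z$, it follows that
$$W_T\lesssim\ell^2(|y_T|+|z_T|)+o(\ell^3).$$
Hence $|y_T|+|z_T|\gtrsim\ell$. By (5.6) and (5.8),
$$\|g_T\|\gtrsim\frac{\ell}{\Lambda\kappa_0}=\frac{\sigma}{h\Lambda^{3/2}}\gtrsim T^{-1/3}.$$
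This proves Theorem 4.3. ∎

## References

Agarwal, A., Kakade, S., Lee, J. and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*.

Chen, M., Wang, Y., Liu, T., Yang, Z., Li, X., Wang, Z. and Zhao, T. (2020). On computation and generalization of generative adversarial imitation learning. arXiv:2001.02792.

Ding, D., Wei, C.-Y., Zhang, K. and Ribeiro, A. (2023). Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700.

Guan, Z., Xu, T. and Liang, Y. (2021). When will generative adversarial imitation learning algorithms attain global convergence. arXiv:2006.13506.

Ho, J. and Ermon, S. (2016). Generative adversarial imitation learning. *NeurIPS*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Liu, T., Zhou, R., Kalathil, D., Kumar, P. R. and Tian, C. (2021). Policy optimization for constrained MDPs with provable fast global convergence. arXiv:2111.00552.

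Lu, M., Lin, M. Q., Chen, M. and Vaswani, S. (2026). Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524.

Nan, T. and Kroer, C. (2026). Logarithmic regret for alternating mirror descent. arXiv:2611.05243.

Shani, L., Zahavy, T. and Mannor, S. (2022). Online apprenticeship learning. *AAAI*.

Wang, J.-K. and Abernethy, J. (2018). Acceleration through optimistic no-regret dynamics. *NeurIPS*.

Weiland, J. and Wilhelmsson, H. (1977). *Coherent Non-Linear Interaction of Waves in Plasmas*. Pergamon.

Wibisono, A., Tao, M. and Piliouras, G. (2022). Alternating mirror descent for constrained min-max games. *NeurIPS*.

Zhang, Y., Cai, Q., Yang, Z. and Wang, Z. (2020). Generative adversarial imitation learning with neural networks: Global optimality and convergence rate. arXiv:2003.03709.

Zhou, H., Li, S., Braverman, A. and Zhang, W. (2026). Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

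## A Proofs for the Upper Bound

### A.1 Proof of Lemma 5.1

**Parts (a) and (b).** Fix $\pi=\pi_k$ and work in $L_2(\nu)$ with $\nu=\nu_\pi$. Let $P_\pi$ be the transition operator on state-action pairs. Since $\gamma\nu P_\pi\le\nu$, Jensen's inequality shows that $\gamma P_\pi$ has norm at most $\sqrt\gamma$.

For another policy $\pi'$, let $\xi=\pi'/\pi-1$, which has mean zero under $\pi$ at every state. The Bellman equations give
$$Q^{\pi'}_b-Q^\pi_b=\gamma P_\pi\big(Q^{\pi'}_b-Q^\pi_b+\xi Q^{\pi'}_b\big).$$
Since $|Q^{\pi'}_b|\le H\|b\|$, we obtain
$$\|Q^{\pi'}_b-Q^\pi_b\|_\nu\lesssim\|b\|\,\|\xi\|_\nu.\tag{A.1}$$
By (2.1), it then holds for every $b$ that
$$\langle b,\mu(\pi')-\mu(\pi)\rangle=H\langle\xi,Q^{\pi'}_b\rangle_\nu=H\langle\xi,A^\pi_b\rangle_\nu+O(\|b\|\,\|\xi\|_\nu^2).\tag{A.2}$$

Let $\xi^\pm$ correspond to $\pi'=\pi_{k\pm1}$. Up to functions of the state,
$$\log(1+\xi^+)=Q^{\pi}_{b_k},\qquad \log(1+\xi^-)=-Q^{\pi_{k-1}}_{b_{k-1}}.$$
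For small $r_0$, we have $\|\xi^+\|_\infty\lesssim\|b_k\|$ and $\|\xi^-\|_\infty\lesssim\|b_{k-1}\|$, and both are at most $1/2$. We center these identities at each state, which is a contraction in $L_2(\nu)$. Using $|\log(1+\xi)-\xi|\le\xi^2$ and (A.1), we get
$$\|\xi^+-A^\pi_{b_k}\|_\nu\lesssim m_k\|\xi^+\|_\nu,\qquad \|\xi^-+A^\pi_{b_{k-1}}\|_\nu\lesssim m_k\|\xi^-\|_\nu.$$
Substituting into (A.2) gives
$$I_k=(H+O(m_k))\|\xi^+\|_\nu^2,\qquad I_{k-1}=(H+O(m_k))\|\xi^-\|_\nu^2.$$
It also shows that both $\langle b_{k-1},D_k\rangle$ and $\langle b_k,D_{k-1}\rangle$ equal
$$-H\langle\xi^+,\xi^-\rangle_\nu+O\big(m_k(\|\xi^+\|_\nu^2+\|\xi^-\|_\nu^2)\big).$$
This proves (b) for small $r_0$. The first equality in (A.2) gives $\|D_k\|\le H^2\|\xi^+\|_\nu$, which proves (a).

**Part (c).** Let $K_k(s)=\mathrm{KL}(\pi_k(\cdot|s)\,\|\,\pi_{k+1}(\cdot|s))$, so that $A^{\pi_k}_{b_k}=\log(\pi_{k+1}/\pi_k)+K_k$. By (2.1) and $\pi_T/\pi_0\le|\mathcal A|$,
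$$\sum_{k<T}\langle b_k,g_k\rangle\le H\log|\mathcal A|+H\sum_{k<T}\mathbb E_{d_{\pi_{\mathrm E}}}[K_k].$$
We now use the improvement argument of Agarwal et al. (2021). At every state, the mean of $A^{\pi_k}_{b_k}$ under $\pi_{k+1}$ is at least $K_k\ge0$. Hence (2.1), started from $s$, gives $K_k(s)\le V^{\pi_{k+1}}_{b_k}(s)-V^{\pi_k}_{b_k}(s)$.

Let $\tilde\mu_k$ be the feature expectation of $\pi_k$ started from $d_{\pi_{\mathrm E}}$, so that $\|\tilde\mu_k\|\le H$. Summation by parts yields
$$\sum_{k<T}\mathbb E_{d_{\pi_{\mathrm E}}}[K_k]\le\sum_{k<T}\langle b_k,\tilde\mu_{k+1}-\tilde\mu_k\rangle=\sum_{k<T}\langle v_k,\tilde\mu_T-\tilde\mu_k\rangle\le2H\sum_{k<T}\|v_k\|.$$
This proves (c). ∎

### A.2 Proof of Lemma 5.2

Let $\lambda_0=\max\{48L,2H/B^2\}$ and $\bar r=\eta\sqrt{2H/\lambda}\le\eta B$. We take $\eta_0$ small enough that
$$\eta\lambda B\le1,\qquad \bar r\le r_0,\qquad 2\lambda\bar r\le1/4,\qquad 26L\eta^2\le1/4.$$
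The first condition gives admissibility. The map $t\mapsto t-\lambda t^2$ is increasing on $[0,\bar r]$, and $\eta^2\|g_k\|\le2H\eta^2=\lambda\bar r^2$. By induction, $\|b_k\|\le\bar r$ and the projection is inactive. In particular, $\lambda m_k\le1/4$ and $Lm_k\le1/4$.

**Size of the potential.** Lemma 5.1(a) gives $I_k\le L\|b_k\|^2$, so $R_k\lesssim m_k^2$. It also gives
$$|2\langle b_k,D_{k-1}\rangle-2I_{k-1}|\le I_{k-1}+L\|v_k\|^2.$$
Hence $R_k/2\le G_k-\eta^4\|g_k\|^2\le3R_k$. Together with $\eta^2\|g_k\|\le\|v_k\|+\lambda m_k^2$, this proves the two bounds on $G_k$.

**Decrease of the potential.** Let $J_k=F(b_k)-F(b_{k-1})$. The update gives $v_{k+1}+v_k=b_{k+1}-b_{k-1}$ and
$$v_{k+1}-v_k=-\eta^2D_k-J_k,\qquad \eta^2(g_k+g_{k+1})=b_{k+1}-b_{k-1}+2F(b_k)-J_k.$$
Expanding the differences of squares, with $g_{k+1}-g_k=-D_k$, we obtain
$$G_{k+1}-G_k=2\eta^2\Omega_k-2\langle J_k,v_k\rangle+\|J_k\|^2+2\eta^2\langle J_k,D_k\rangle-2\lambda\eta^2\|b_k\|I_k.\tag{A.3}$$
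The map $F(b)=\lambda\|b\|b$ satisfies
$$2\langle J_k,v_k\rangle=\lambda m_k\big(\|v_k\|^2+(\|b_k\|-\|b_{k-1}\|)^2\big),\qquad \|J_k\|\le\lambda m_k\|v_k\|.$$

We next bound the last term of (A.3). The identity $I_{k-1}=I_k-\langle v_k,D_k+D_{k-1}\rangle-\Omega_k$ and Lemma 5.1(a,b) give $I_{k-1}\le3I_k+4L\|v_k\|^2$. Also, either $m_k\le3\|b_k\|$, or $\|b_k\|\le\|v_k\|$ and thus $I_k\le L\|v_k\|^2$. Therefore
$$m_k(I_k+I_{k-1})\le12\|b_k\|I_k+8Lm_k\|v_k\|^2.$$
The remaining terms satisfy
$$2\eta^2|\Omega_k|\le\tfrac{\lambda\eta^2}{24}m_k(I_k+I_{k-1}),\qquad 2\eta^2\langle J_k,D_k\rangle\le\lambda\eta^2m_k\big(\tfrac1{24}I_k+24L\|v_k\|^2\big).$$
Plugging these bounds into (A.3), we conclude that
$$G_{k+1}-G_k\le-\lambda m_k(1-\lambda m_k-26L\eta^2)\|v_k\|^2-\tfrac{\lambda\eta^2}{12}m_k(I_k+I_{k-1})\le-\tfrac\lambda{12}m_kR_k.\qquad∎$$

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 5.5

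We omit the index $k$ and use primes for index $k+1$. Since $|Y|+|Z|=O(\ell)$, (5.7) and $h>\sigma$ show that all tilts are $o(1)$. By (5.6), $\hat y=y(1+O(T^{-10}))$, and likewise for $\hat z$.

Both $\|b_{k-1}\|$ and $h^2\|g_k\|$ are $O(h\ell/\kappa_0)=o(\sigma)$. By (5.4), the projection is inactive and $\delta\le\kappa_0\varepsilon h=o(\omega^2\ell^2)$. We also note that $T^{-10}=o(\omega^2\ell^3)$.

**Complex form.** The system (5.9) is exactly
$$e^{-i\omega}Y'=Y+e_1+2i\tan(\omega/2)\big[(1+\hat z)\hat y-y\big],$$
$$e^{-2i\omega}Z'=Z+e_2+2i\tan(\omega)(\hat z-z)+\frac{\gamma e^{-i\omega}}{2\cos\omega}\,p_k\hat y,$$
where $e_1=i\vartheta p_{k-1}/\sin\omega$ and $e_2=i\vartheta q_{k-1}/\sin2\omega$ are $O(\delta)$. Moreover,
$$p_k=\mathrm{Re}\big((e^{i\omega}-1)Y\big)+O(\omega^2\ell|Y|+\omega\delta).$$
This proves (5.10). The quadratic terms of the two equations are
$$2i\tan(\omega/2)\,\mathrm{Re}\,Y\,\mathrm{Re}\,Z\qquad\text{and}\qquad\frac{\gamma e^{-i\omega}}{2\cos\omega}\,\mathrm{Re}\big((e^{i\omega}-1)Y\big)\,\mathrm{Re}\,Y.$$
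All their monomials have coefficients $O(\omega)$.

**Removal of nonresonant terms.** Under the linear rotation $(Y,Z)\mapsto(e^{i\omega}Y,e^{2i\omega}Z)$, each monomial $P$ is multiplied by some $e^{ij\omega}$. Let $j_0=1$ for the first equation and $j_0=2$ for the second. A term $cP$ with $j\ne j_0$ is removed by adding $cP/(1-e^{i(j-j_0)\omega})$ to the corresponding variable. This coefficient is $O(1)$, since $1\le|j-j_0|\le4$.

We remove $YZ$, $Y\bar Z$, $\bar Y\bar Z$ from the first equation and $|Y|^2$, $\bar Y^2$ from the second. The added monomials deviate from their linear rotation by $O(\omega\ell^2|Y|+\ell\delta)$ and $O(\omega\ell|Y|^2+\ell\delta)$, respectively. The surviving quadratic terms are
$$i\tau\bar YZ\quad\text{and}\quad i\tau c_0^2e^{-i\omega/2}Y^2,\qquad\text{where}\quad\tau=\frac{\tan(\omega/2)}2,\quad c_0^2=\frac{\gamma\cos(\omega/2)}{2\cos\omega}.$$
Let $u$ be $c_0$ times the corrected $Y$, and let $w$ be the corrected $Z$. Then $|u|\asymp|Y|$, and
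$$\begin{aligned}e^{-i\omega}u'&=u+i\tau\bar uw+c_0e_1+O(\omega\ell^2|u|+\ell\delta),\\ e^{-2i\omega}w'&=w+i\tau e^{-i\omega/2}u^2+e_2+O(\omega\ell|u|^2+\ell\delta+T^{-10}).\end{aligned}\tag{B.1}$$
We set $\chi=\tau\sin(\omega/4)$.

**Increment of $E$.** To first order, the two quadratic terms of (B.1) contribute
$$2\tau\,\mathrm{Im}\big((e^{i\omega/2}-1)\bar u^2w\big)=4\chi W.$$
The drag contributes $2\,\mathrm{Re}(c_0^2\bar Ye_1+\bar Ze_2)=-\Gamma+O(\omega\ell\delta)$, where
$$\Gamma=2\vartheta\Big(\frac{c_0^2p_{k-1}^2}{\sin^2\omega}+\frac{q_{k-1}^2}{\sin^22\omega}\Big)\asymp\vartheta n^2=\delta n.$$
All other terms are $O(\omega\ell^2|u|^2+\ell^2\delta+T^{-10})$. Since $\ell=o(\omega)$ and $\omega=o(1)$, this proves (5.11).

**Increment of $W$.** The product $\bar u^2w$ is invariant under the linear rotation. By (B.1), its increment is
$$-2i\tau|u|^2|w|^2+i\tau e^{-i\omega/2}|u|^4+o(\chi\ell^2|u|^2)+O(\ell|u|\delta+\ell\delta^2).$$
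After multiplication by $e^{i\omega/4}$, the first two terms have real part
$$\chi|u|^2(2|w|^2+|u|^2)\ge\chi|u|^2E.$$
Finally, $\delta\le\iota\chi\ell^2$ with $\iota=o(1)$, so
$$\ell|u|\delta\le\sqrt\iota\,(\chi\ell^2|u|^2+\ell^2\delta),\qquad \ell\delta^2=o(\ell^2\delta).$$
This proves (5.12). ∎

### B.2 Proof of Lemma 5.6

Near the origin, $E\asymp|Y|^2+|Z|^2$. The initial amplitudes are $O(\ell)$, and (5.10) prevents a single step from leaving this neighborhood. By induction, $|Y_j|+|Z_j|=O(\ell)$ for all $j\le k$, with a uniform constant. Hence Lemma 5.5 applies at these iterations.

Let $[j_0,k]$ be the longest interval ending at $k$ on which $E_j\ge\ell^2/4$. One step changes $E$ by $o(\ell^2)$, so either $j_0=0$ or $E_{j_0}\le\ell^2/2$. All sums below are over $j_0\le j<k$, and we write $\Sigma=\sum_j\delta_j$.

**The drag dissipates energy.** We divide the interval into blocks of $\lceil2\pi/\omega\rceil$ iterations. By (5.10), within a block $(Y,Z)$ follows the linear rotation up to an error $O(\ell^2)$. Thus the block average of $|\mathrm{Im}\,Y_j|+|\mathrm{Im}\,Z_j|$ is $\gtrsim\ell$. Since this quantity is $O(n_j+\omega\ell)$, the block average of $n_j$ is also $\gtrsim\ell$.

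Because $\delta_j$ is a nondecreasing function of $n_j$, Chebyshev's sum inequality bounds the block average of $\delta_jn_j$ from below by the product of the averages. The incomplete last block contributes $o(\ell^2)$ to $\ell\Sigma$. Therefore, for some $c_1\gtrsim1$,
$$\sum_j\Gamma_j\ge c_1\ell\Sigma-o(\ell^2).\tag{B.2}$$

**A gain in $E$ forces a gain in $W$.** On the interval, (5.12) gives
$$W_{j+1}-W_j\ge\chi\ell^2|u_j|^2/8-o(\ell^2\delta_j).\tag{B.3}$$
Since $|W_j|\le\ell^3$, summing yields
$$\sum_j\chi\ell|u_j|^2\le16\ell^2+o(\ell\Sigma).\tag{B.4}$$
Let $W^+=\max\{W,0\}$. We claim that
$$W^+_{j+1}-W^+_j\ge\chi\ell W_j^+/8-o(\ell^2\delta_j).$$
For $W_j>0$, this follows from (B.3) and $W_j\le\ell|u_j|^2$. For $W_j\le0$, it is trivial. Summing gives
$$\sum_j4\chi W_j\le32(W_k^+-W_{j_0}^+)/\ell+o(\ell\Sigma).\tag{B.5}$$

We now sum (5.11) and apply (B.2), (B.4), and (B.5). The term $-c_1\ell\Sigma$ absorbs every $o(\ell\Sigma)$, and $T\cdot T^{-10}=o(\ell^2)$. We obtain
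$$W_k^+\ge W_{j_0}^++\ell(E_k-E_{j_0})/32-o(\ell^3).$$
If $E_{j_0}\le\ell^2/2$, this gives $W_k\gtrsim\ell^3$. Otherwise $j_0=0$ and $t\gtrsim\ell$. Then $W_0=(c_0^2+o(1))t^3\gtrsim\ell^3$ and $E_k\ge E_0$, which gives the same conclusion.

Finally, at iteration $k$ every term on the right of (5.11) other than $4\chi W_k$ is $o(\chi\ell^3)$. Hence $E_{k+1}>E_k$. ∎

## C Proof of Proposition 4.4

Let $\sigma=100/\sqrt T$ and $\varepsilon=\sigma/10^4$, so that $\varepsilon\sigma T=1$. By Lemma 5.3, we may assume (5.4). We use the two-action instance of (5.5). With $x=x_k$ and $b=b_{k-1}$, one step of the simultaneous order is
$$x'=x+b,\qquad b'=\mathrm{Proj}_{\eta B}\{b-F(b)-h^2\hat x\}.$$

**Case $h\ge4$.** Take $\ell=\sigma/5$, $t\in[0,\ell]$, and $N=\max\{|x|,|b|/4\}/\ell$. Suppose that $N=1$. If $|b|=4\ell$, then $|x'|\ge3\ell$. If $|x|=\ell$, then $|b'|\ge\min\{8\ell,\eta B\}>4\ell$. In both cases $N'>1$.

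**Case $\sigma<h<4$.** Take $\ell=\sigma/20$, $t\in[0,1/10]$, and
$$N=\big(b^2+2h^2\Phi(x)\big)/\ell^2,$$
where $\Phi(0)=0$ and $\Phi'(x)=\hat x$. The function $\Phi$ is convex, with $\Phi''\in[3/4,1]$ on $[-2/5,2/5]$. In particular, $N_0\ge1$ at $t=1/10$.

Suppose that $N=1$. Then $|b|\le\ell$ and $h|x|\le1.2\ell$, so $|b|+h^2|\hat x|\le6\ell$ and the projection is inactive. Using $|F(b)|\le\varepsilon h^2$ and $\hat x^2\ge\frac32\Phi(x)$, we obtain
$$\ell^2(N'-N)\ge h^2\big(h^2\hat x^2+\tfrac34b^2\big)-12\varepsilon h^2\ell\ge h^2\ell\big(\tfrac34\ell-12\varepsilon\big)>0.$$

In both cases, Lemma 5.4 gives an expert with $N_T=1$. Then $|x_T|+|b_{T-1}|\gtrsim\sigma$. Since $x_{T+1}=x_T+b_{T-1}$, we conclude that $\max\{|g_T|,|g_{T+1}|\}\gtrsim T^{-1/2}$. ∎
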